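\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{Turing-Complete Discrete Dynamic Bayesian Networks with Closed-Form Real Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Say that a dynamic Bayesian network halts when the posterior probability of a halting output exceeds $1/2$. This paper shows that, under this criterion, networks of finite-valued variables are Turing-complete. Their tables are built by arithmetic from one fixed list of closed-form real constants, obtained from the series for $e$ and independent of the machine. It follows that threshold reachability is undecidable for a single finite Markov chain with such entries. The Positivity and Continuous Skolem problems are also undecidable over these constants. The construction is slow and its halting signal is transient, and both features are shown to be unavoidable. The case of rational tables is not settled.
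\end{abstract}

\section{Introduction}

A dynamic Bayesian network (DBN) describes a stochastic process by repeating one finite graphical model at every time step. Brul\'e \cite{brule} proposed treating a DBN as a computer. The input is supplied as evidence, and the network halts when a halting output has posterior probability above $1/2$. Adapting the stack encoding of Siegelmann and Sontag \cite{ss}, he showed that networks with continuous variables can then simulate Turing machines. He also argued that discrete networks cannot, since they collapse to probabilistic finite automata.

That argument concerns the verdict at one given time. A computer may keep running after its input ends, so the relevant question is whether the posterior \emph{ever} crosses the threshold. This is the threshold reachability problem for finite Markov chains. For rational chains it is equivalent to the Positivity problem, which asks whether all terms of a linear recurrence sequence are non-negative \cite{aaow,vahanwala}. Positivity is decidable up to order five \cite{ow}, and its general decidability is a long-standing open problem. The continuous-time analogue asks whether a solution of a linear differential equation with constant coefficients has a zero. This Continuous Skolem problem is likewise open for algebraic coefficients \cite{cow}.

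The result of this paper is that discrete DBNs are Turing-complete once their tables may use a fixed finite list of closed-form constants. Over those constants, all three problems above are undecidable. It is essential that the constants are fixed and explicit, because a specially constructed real number could carry the computation in its digits. The constants here are the probabilities that a Poisson variable of mean one falls in each residue class modulo $362$, together with $e$ and some sines and cosines.

The network does not store a tape. Its belief state rotates through fixed angles, and at rare times all the rotations nearly return to their starting points. The small remaining errors then encode a tuple of integers. Every tuple occurs, and one polynomial inequality recognizes times at which the reading can be trusted. This lets the network search for a solution of a Diophantine equation.

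\section{The Model and Main Results}

A \emph{discrete DBN} has slices $(U_t,X_t,Y_t)$ of input, hidden and output variables, each with finitely many values. It is specified by a prior for the first slice and by time-independent conditional probability tables, with parents in the same or the previous slice. The input $U_t$ is a bit, every finite input sequence has positive probability, and $Y_t\in\{run,halt_0,halt_1\}$.

A binary string $\omega=\omega_1\ldots\omega_n$ is presented as the stream $1\omega_1 1\omega_2\ldots 1\omega_n000\ldots$. Following \cite{brule}, the network \emph{signals} $i$ at time $t$ if
\[
 P(Y_t=halt_i\mid U_1,\ldots,U_t)>1/2
\]
on this stream. Its answer is its first signal, if there is one. The comparison is exact, and no margin is required.

Fix $s=45$, $d=4s$ and $m=2d+2=362$. For each residue $r$ modulo $m$, let
\[
 E_r=\sum_{i\ge0,\ i\equiv r}\frac1{i!},\qquad \theta_r=\frac{E_r}{e}.
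\]
All congruences are modulo $m$. Note that $\sum_r\theta_r=1$, and that $E_r=\frac1m\sum_{\zeta^m=1}\zeta^{-r}e^{\zeta}$. Define two finitely generated fields of computable real numbers:
\[
 K=\Q\big(E_0,\ldots,E_{m-1},\cos(\pi/m)\big),\qquad
 K'=K\big(\cos2\pi\theta_r,\ \sin2\pi\theta_r: 0\le r<m\big).
\]

\begin{theorem}\label{thm:dbn}
For every Turing machine there is a discrete DBN, with all table entries in $K'$, such that the following holds for every string $\omega$ and $i\in\{0,1\}$. If the machine halts on $\omega$ with answer $i$, the network signals $i$ at infinitely many times. Otherwise it never signals $i$.
\end{theorem}

The main step is a statement about trigonometric polynomials.

\begin{theorem}\label{thm:trig}
For every recursively enumerable set $S$ of positive integers there is a function $F(x,u,t)$, which is a polynomial over $K$ in $x$, $u$ and the $2m$ functions $\cos2\pi\theta_rt$, $\sin2\pi\theta_rt$, such that for every positive integer $x$:
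\begin{enumerate}
\item $F(x,0,0)=-1$.
\item If $x\notin S$, then $F(x,u,t)\le-1$ for all real $u,t$ with $0\le t\le u\le7t$.
\item If $x\in S$, there are infinitely many positive integers $n$ such that $F(x,u,n)\ge1$ for all $u\in[n,7n]$.
\end{enumerate}
\end{theorem}

The range of $u$ covers both $u=t$, used in discrete time, and $u=2\pi t$, used in continuous time.

\begin{corollary}\label{cor:undec}
Each of the following problems is undecidable, for a suitable choice of the fixed data.
\begin{enumerate}
\item Fix a finite Markov chain with strictly positive transition probabilities in $K'$, a state and a rational threshold. Given a rational initial distribution, does the probability of that state ever exceed the threshold?
\item Fix a linear recurrence with constant coefficients in $K'$. Given initial values in $K'$, are all terms non-negative? The same holds for the question whether all but finitely many terms are non-negative.
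\item Fix a matrix $A$ over $K$ and an index $j$. Given an integer vector $\xi$, does the $j$th coordinate of $e^{\tau A}\xi$ vanish for some real $\tau\ge0$?
\end{enumerate}
\end{corollary}

Elements of $K'$ are given as rational expressions in the generators. The undecidability does not come from comparing them. The polynomial relations over $\Q$ among the generators form a fixed finitely generated ideal, so an algorithm for equality exists. Non-zero elements can then be signed by numerical approximation. In particular, a Turing machine can follow any network over $K'$ exactly.

\subsection{Fast or permanent halting is not Turing-complete}

Two versions of the negative claim in \cite{brule} hold for arbitrary real tables. They show what a proof of Theorem~\ref{thm:dbn} has to give up. Let $\mathcal L$ be the set of strings of even length whose two halves have a $1$ in a common position.

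\begin{proposition}\label{prop:limits}
Suppose that a discrete DBN with real tables decides $\mathcal L$. Then its worst-case answer time on strings of length $2n$ is $2^{\Omega(n)}$. Moreover, on some input its first signal fails to persist at all later times.
\end{proposition}

\begin{proof}
Let a slice have $J$ joint values. For a first half $\alpha\in\{0,1\}^n$, let $b(\alpha)\in\R^J$ list the joint probabilities of the code of $\alpha$ and each value of slice $2n$. For a fixed second half and a fixed $t>2n$, signaling $i$ is a strict homogeneous linear inequality in $b(\alpha)$, by the Markov property.

Suppose that all answers arrive by time $T$. If $\alpha\ne0$, none can arrive during the first half. The answers for the $n$ second halves containing a single $1$ determine $\alpha$. They are in turn determined by at most $2nT$ inequalities. These have at most $(2nT+1)^J$ truth patterns on $\R^J$ by Sauer's lemma \cite{sauer}, so $2^n-1\le(2nT+1)^J$.

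Now take $n=J+1$ and let $\alpha_j$ be the $j$th unit string. The vectors $b(\alpha_j)$ are non-negative, non-zero and linearly dependent. Hence $\sum_{j\in I}c_jb(\alpha_j)=\sum_{j\in I'}c_jb(\alpha_j)$ for disjoint non-empty sets $I,I'$ and positive $c_j$. Let the second half be the indicator of $I$. If first signals persisted, then at a late time the inequality for signaling $1$ would hold for every $j\in I$ and for no $j\in I'$. This contradicts the linear relation.
\end{proof}

\subsection{A lattice built from the exponential series}

Define $\Phi:\R^m\to\R^m$ by
\[
 \Phi_l(v)=\sum_{r=0}^{m-1}(-1)^rE_{l-r}\,v_r\qquad(0\le l<m).
\]
Identify $v$ with $\sum v_rz^r\in\R[z]/(z^m-1)$. Since $m$ is even, $\Phi$ is the map $v(z)\mapsto e^zv(-z)$. It is therefore invertible, and
\begin{equation}\label{eq:phi}
 \Phi(\theta)=(1/e,0,\ldots,0).
\end{equation}
Let $\Lambda=\Phi(\Z^m)$. Integer vectors near the line through $\theta$ correspond to vectors $y\in\Lambda$ whose coordinates $y_1,\ldots,y_{m-1}$ are small.

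The useful property of $\Lambda$ is that it has an explicit basis at every scale. The construction is of the kind introduced by Hermite \cite{hermite}; for modulus $2$ it gives the classical continued fraction $\coth1=[1;3,5,\ldots]$. Put
\[
 \psi(x)=\frac{m^{-x/m}}{\Gamma(1+x/m)}.
\]
Then $\psi(0)=1$, and $\psi$ vanishes exactly at the negative multiples of $m$. Standard properties of $\Gamma$ give
\begin{equation}\label{eq:psi}
\begin{gathered}
 \psi(x-m)=x\psi(x),\qquad \psi(x)\psi(-x)=\frac{\sin(\pi x/m)}{\pi x/m},\\
 \psi(k+x)=\psi(k)\,k^{-x/m}\big(1+O(1/k)\big),
\end{gathered}
\end{equation}
the last for bounded $x$ as $k\to\infty$. Also $\psi(k)$ decays faster than every power of $k$.

A system of \emph{nodes} is a list of integers $\nu_0,\ldots,\nu_{m-1}$ with $\nu_l\equiv l$. Its weight function on $\Z$ is
\[
 w(i)=\prod_{l=0}^{m-1}\frac{\psi(i-\nu_l)}{\psi(-l)}.
\]
On the residue class $l$, the weight vanishes exactly when $i<\nu_l$. By \eqref{eq:psi},
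\begin{equation}\label{eq:shift}
 w(i-m)=V(i)\,w(i),\qquad\text{where } V(X)=\prod_l(X-\nu_l).
\end{equation}
Say that a polynomial $p$ \emph{represents} the vector with coordinates $\sum_{i\equiv l}p(i)w(i)$. These series converge absolutely by \eqref{eq:shift}.

\begin{lemma}\label{lem:basis}
For every system of nodes, $\Lambda$ is the set of vectors represented by integer polynomials of degree less than $m$.
\end{lemma}

\begin{proof}
By \eqref{eq:shift}, $R(X)$ and $V(X)R(X-m)$ represent the same vector. As $V$ is monic of degree $m$, every integer polynomial can be reduced in this way to one of degree less than $m$. So the degree restriction does not affect the set represented.

For $\nu_l=l$ we have $w(0)=1$ and $w(i-1)=i\,w(i)$. Thus $w(i)=1/i!$ for $i\ge0$, and $w(i)=0$ for $i<0$. The polynomial $X(X-1)\cdots(X-r+1)$ then represents $(E_{l-r})_l$, which proves the claim for these nodes.

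Now lower one node to $\nu_l'=\nu_l-m$, giving $w'$ and $V'$. Then $w(i)=(i-\nu'_l)w'(i)$. So the old set consists of the vectors represented, for the new nodes, by multiples of $X-\nu'_l$. This is the whole new set, because any $R(X)$ can be replaced by $V'(X)R(X-m)$. Any two systems of nodes are connected by such moves and their inverses.
\end{proof}

Write $A\lesssim B$ for $A=O(B)$, and $A\asymp B$ if also $B\lesssim A$. Let $k$ be a large multiple of $m$. From now on
\[
 \nu_0=0,\qquad \nu_l\in\{k+l,\ k+l+m\}\quad(1\le l<m).
\]
Call the nodes \emph{plain} if $\nu_l=k+l$ for all $l\ge1$. Each non-zero $y\in\Lambda$ is represented by $p(X-k)$ for an integer polynomial $p$ of some degree $g<m$. Let $b$ be its leading coefficient and $\|p\|$ its largest coefficient in absolute value. Set
\[
 \hat y_0=\frac{y_0}{w(0)(-k)^{m-1}},\qquad \hat y_l=\frac{y_l}{w(\nu_l)}\quad(l\ge1).
\]
For any $y\in\R^m$, define
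\[
 \Pi(y)=\prod_{l=0}^{m-1}|y_l|,\qquad
 Z_l(y)=(l-1)!\,(m-l-1)!\,\sin\frac{\pi l}{m}\;y_l\,y_{m-l}\quad(1\le l<m).
\]

\begin{lemma}\label{lem:est}
For large $k$, with constants depending only on $m$,
\begin{align}
 \hat y_l&=p(\nu_l-k)+O(\|p\|/k)\qquad(l\ge1),\label{eq:yl}\\
 \hat y_0&=(-k)^{g-m+1}\big(b+O(\|p\|/k)\big),\label{eq:y0}
\end{align}
and
\begin{equation}\label{eq:sizes}
 |\hat y_l|\asymp\frac{|y_l|}{\psi(\nu_l)}\ \ (l\ge1),\qquad
 \|p\|\asymp\max_{l\ge0}|\hat y_l|,\qquad
 \Pi(y)\asymp\prod_{l\ge0}|\hat y_l|.
\end{equation}
For plain nodes there is $\rho_k>0$, independent of $l$, such that
\begin{equation}\label{eq:Z}
 Z_l(y)=\rho_k\big(p(l)p(m-l)+O(\|p\|^2/k)\big).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:shift}, $w(\nu_l+jm)=w(\nu_l)/\prod_{i=1}^jV(\nu_l+im)$. Every factor of $V(\nu_l+im)$ is a non-zero integer.

For $l\ge1$ we have $|V(\nu_l+im)|\ge ki$. The term with index $j\ge1$ in the series for $\hat y_l$ is therefore $O(\|p\|j^m/(k^jj!))$, which gives \eqref{eq:yl}. For $l=0$ we have $|V(m)|\gtrsim k^{m-1}$, $|V(im)|\ge i$, and $|p(jm-k)|\lesssim\|p\|k^gj^m$ for $j\ge1$. Hence
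\[
 y_0/w(0)=p(-k)+O(\|p\|k^{g-m+1}),
\]
which gives \eqref{eq:y0}.

For $l\ge1$, the ratio $w(\nu_l)/\psi(\nu_l)$ takes finitely many values, all non-zero. This is the first part of \eqref{eq:sizes}. Up to errors $O(\|p\|/k)$, the vector $\hat y$ lists the coefficient of $X^{m-1}$ in $p$ and the values of $p$ at $m-1$ distinct integers in $[1,2m]$. That list is one of finitely many invertible linear images of $p$, which gives the second part. The third follows from
\[
 |w(0)|\prod_{l\ge1}|w(\nu_l)|\asymp\prod_{l\ge1}|\psi(-\nu_l)\psi(\nu_l)|\asymp k^{-(m-1)}.
\]

For plain nodes, comparison with the nodes $\nu_l=l$ gives $w(k+l)=\psi(k+l)/(l!\,\psi(l))$. By \eqref{eq:psi},
\[
 l!\,(m-l)!\,\psi(l)\psi(m-l)=\frac m\pi\,(l-1)!\,(m-l-1)!\,\sin\frac{\pi l}m,
\]
and $\psi(k+l)\psi(k+m-l)=\psi(k)^2k^{-1}(1+O(1/k))$. So \eqref{eq:Z} holds with $\rho_k=\pi\psi(k)^2/(mk)$.
\end{proof}

By \eqref{eq:sizes} we can fix a small constant $c>0$, depending only on $m$, with the following property. If $k$ is large, $|\hat y_0|\le1$, and $|y_l|/\psi(\nu_l)\le2ck$ for all $l\ge1$, then the term $O(\|p\|/k)$ in \eqref{eq:y0} has absolute value at most $1/2$. Since $b$ is a non-zero integer, these hypotheses imply
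\begin{equation}\label{eq:degree}
 |\hat y_0|\asymp|b|\,k^{g-m+1}.
\end{equation}
Thus a very small $\hat y_0$ forces $p$ to have low degree.

\subsection{Reading integers from a lattice vector}

Equation \eqref{eq:Z} recovers $p(X)p(m-X)$ up to scale, without knowledge of $k$. Let $\beta_j(y)$ be the coefficient of $X^j$ in the polynomial of degree at most $m-2=2d$ that takes the value $Z_l/Z_{m/2}$ at $X=l-m/2$, for $1\le l<m$. Put
\[
 \beta=\beta_{2d},\qquad \lambda=\Big|\frac{y_1}{y_2}\Big|,\qquad
 a_j=\frac{\beta_{d+2j}}{2\beta}\quad(1\le j\le s).
\]
The vector $a(y)$ is the \emph{reading} of $y$. Its reliability is tested by
\begin{align*}
 T(y)={}&\sum_{l=1}^{m-2}\left[\Big(\frac{y_l}{\lambda y_{l+1}}\Big)^2+\Big(\frac{\lambda y_{l+1}}{y_l}\Big)^2\right]\\
 &+\frac1{(\lambda\beta)^2}+(\lambda^my_1)^2+\big(\Pi^2\beta^{m-1}\lambda^{m^2}\big)^2.
\end{align*}
The functions $T$, $\lambda^2$ and $a_j$ are rational functions of $y$ over $\Q(\cos(\pi/m))$. A bound on $T$ is understood to include that $y_1,\ldots,y_{m-1}$ and $\beta$ are non-zero.

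The next two lemmas show that every integer tuple can be read, and that every reading which passes the test is close to a tuple with bounded denominator.

\begin{lemma}\label{lem:complete}
There is a constant $H_0$ such that, for every $a^*\in\Z^s$, some sequence of vectors $y\in\Lambda$ with $y_0>0$ satisfies
\[
 T(y)\le H_0,\qquad\lambda(y)\to\infty,\qquad a(y)\to a^*,\qquad y_0|y_l|\to\infty\quad(l\ge1),
\]
while $\beta(y)$ tends to a non-zero limit.
\end{lemma}

\begin{proof}
Let $q(X)=X^d+\sum_{j=1}^sa_j^*X^{2j}+A$ and $p(X)=q(X-m/2)$. Choose the positive integer $A$ so large that $A/2\le p(l)\le2A$ for $1\le l<m$. For plain nodes, let $y$ be represented by $\pm p(X-k)$, with the sign that makes $y_0$ positive. Let $k\to\infty$.

Since $q$ is even, \eqref{eq:Z} shows that $\beta_j$ tends to the coefficient of $X^j$ in $q^2/A^2$. Since $d=4s$, the coefficient of $X^{d+2j}$ in $q^2$ is $2a_j^*$. So $\beta\to A^{-2}$ and $a(y)\to a^*$.

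For large $k$, Lemma~\ref{lem:est} gives
\[
 |y_l|\asymp A\,\psi(k)k^{-l/m}\quad(l\ge1),\qquad
 \lambda\asymp k^{1/m},\qquad
 \Pi\asymp A^{m-1}k^{-m/2},
\]
with constants depending only on $m$. Thus the sum and the last term in $T$ are bounded independently of $a^*$, and the other two terms tend to zero. Finally $y_0\gtrsim k^{-m/2}\psi(k)^{-(m-1)}$, so $y_0|y_l|\to\infty$.
\end{proof}

\begin{lemma}\label{lem:sound}
For every $H$ there is a positive integer $M$ with the following property. If $y\in\Lambda$, $T(y)\le H$ and $\lambda=\lambda(y)$ is sufficiently large, then $a(y)$ is within $O(\lambda^{2-m})$ of $M^{-1}\Z^s$. The constants depend only on $m$ and $H$.
\end{lemma}

\begin{proof}
The bound on $T$ gives
\begin{equation}\label{eq:hyp}
 \Big|\frac{y_l}{y_{l+1}}\Big|\asymp\lambda\ \ (1\le l\le m-2),\qquad
 |\beta|\gtrsim\frac1\lambda,\qquad
 \Pi\lesssim\lambda^{-m(m-1)/2},
\end{equation}
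and $|y_l|\lesssim\lambda^{-m}$ for $l\ge1$.

Let $k$ be the least non-negative multiple of $m$ for which some ratio $r_l=|y_l|/\psi(k+l)$, $1\le l<m$, is at least $c$. Then $k\to\infty$ as $\lambda\to\infty$. By minimality and \eqref{eq:psi},
\[
 c\le\max_lr_l\le2ck,\qquad \frac{r_{l+1}}{r_l}\asymp\mu,\qquad\text{where }\mu=\frac{k^{1/m}}\lambda.
\]
We first show that $\mu\asymp1$, so that $\lambda$ measures the scale correctly.

\emph{Step 1: $\mu\lesssim1$.} Suppose that $\mu$ exceeds a sufficiently large constant. Note that $k=\lambda^m\mu^m\ge\mu^m$, and that every $r_l\gtrsim\mu^{-(m-2)}$. Choose $\nu_l=k+l$ if $r_l\ge c$, and $\nu_l=k+l+m$ otherwise. In the second case $|y_l|/\psi(\nu_l)=(k+l+m)r_l$. So in both cases
\[
 1\lesssim|y_l|/\psi(\nu_l)\le2ck.
\]
By \eqref{eq:sizes}, $|\hat y_0|\lesssim\Pi$, which tends to zero. Hence \eqref{eq:degree} applies.

For $1\le l<l'<m$ we have $|\hat y_{l'}/\hat y_l|\asymp\mu^{l'-l}k^j$ with $j\in\{-1,0,1\}$. This is $\gtrsim\mu$ if $j\ge0$, and $\lesssim\mu^{-2}$ if $j=-1$. So when $|\hat y_1|,\ldots,|\hat y_{m-1}|$ are put in increasing order, each successive ratio is $\gtrsim\mu$. In particular,
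\[
 \prod_{l\ge1}|\hat y_l|\gtrsim\mu^{(m-1)(m-2)/2}\ge\mu^m.
\]
Also, by \eqref{eq:yl}, $p$ is $O(\|p\|/\mu)$ at $m-2$ distinct integers in $[1,2m]$. For large $\mu$, interpolation rules this out in degree at most $m-3$. Hence $g\ge m-2$, and \eqref{eq:degree} gives $|\hat y_0|\gtrsim1/k$. Therefore $\Pi\gtrsim\mu^m/k=\lambda^{-m}$, which contradicts \eqref{eq:hyp} for large $\lambda$.

\emph{Step 2: low degree, and $\mu\gtrsim1$.} Use plain nodes from now on, with $p$, $g$, $b$ and $\hat y$ redefined accordingly. Then $|\hat y_l|\asymp r_l\asymp r_1\mu^{l-1}$. Step 1 gives $r_1\asymp\max_l r_l\gtrsim1$. By \eqref{eq:sizes} and \eqref{eq:hyp},
\[
 |\hat y_0|\lesssim\lambda^{-m(m-1)/2}\mu^{-(m-1)(m-2)/2}
 =k^{-(m-1)/2}\mu^{m-1}\lesssim k^{-(m-1)/2}.
\]
So \eqref{eq:degree} applies and gives $g\le(m-1)/2$, that is, $g\le d$. Moreover $\|p\|\asymp r_1$.

As $d\le m-3$, interpolation gives $|p(l)|\gtrsim\|p\|$ for some $l$ with $2\le l<m$. For that $l$ we have $r_l\gtrsim r_1$, so $\mu\gtrsim1$. We conclude that
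\[
 k\asymp\lambda^m,\qquad |p(l)|\asymp|\hat y_l|\asymp\|p\|\quad(1\le l<m).
\]

\emph{Step 3: the leading coefficient is bounded.} Write
\[
 p(m/2+X)\,p(m/2-X)=\sum_{j=0}^{2d}c_jX^j.
\]
The $c_j$ are integers, and $|c_j|\lesssim c_0\asymp\|p\|^2$. By \eqref{eq:Z}, $\beta_j=c_j/c_0+O(1/k)$. Since $|\beta|\gtrsim1/\lambda$, which is much larger than $1/k$, we must have $g=d$, $c_{2d}=b^2$ and $\beta\asymp b^2/\|p\|^2$.

By \eqref{eq:sizes} and \eqref{eq:degree}, $\Pi\asymp|b|\,k^{-m/2}\|p\|^{m-1}$. Hence
\[
 \Pi^2\beta^{m-1}\lambda^{m^2}\asymp b^{2m}.
\]
The last term of $T$ now bounds $|b|$ by an integer $b_0$ that depends only on $m$ and $H$. Finally,
\[
 a_j(y)=\frac{c_{d+2j}}{2b^2}+O(\lambda^2/k),
\]
so $M=2(b_0!)^2$ has the required property.
\end{proof}

\subsection{Reading integers from the time index}

The lattice vector associated with a time $t$ can be measured with sines. For $0\le t\le u\le7t$, let $\sigma=(\sin2\pi\theta_rt)_r$ and define
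\[
 \eta=\big(u,\Phi_1(\sigma),\ldots,\Phi_{m-1}(\sigma)\big),\qquad
 G_0=T(\eta)+\frac{\sum_r(1-\cos2\pi\theta_rt)}{\eta_1^2}.
\]

\begin{lemma}\label{lem:time}
There are positive integers $H$, $M$ and $\lambda_0$ with the following properties.
\begin{enumerate}
\item For every $a^*\in\Z^s$ there is a sequence of integers $n\to\infty$ such that, for $t=n$ and uniformly in $u\in[n,7n]$,
\[
 G_0\le H,\quad\lambda(\eta)\to\infty,\quad a(\eta)\to a^*,\quad
 |\beta(\eta)|\ge\frac1n,\quad|\eta_l|\ge\frac1n\ \ (l\ge1).
\]
\item If $G_0\le4H$ and $\lambda(\eta)\ge\lambda_0$, then every coordinate of $a(\eta)$ is within $1/\lambda(\eta)$ of $M^{-1}\Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $v\in\Z^m$, put $\varepsilon=v-t\theta$ and $y=\Phi(v)$. By \eqref{eq:phi} and the Taylor expansion of the sine,
\[
 y_0=t/e+O(\|\varepsilon\|),\qquad y_l=\Phi_l(\varepsilon),\qquad
 \eta_l=-2\pi y_l+O(\|\varepsilon\|^3)\quad(l\ge1).
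\]

Suppose that one of the two vectors $y,\eta$, call it $z$, satisfies $T(z)\lesssim1$ and $\|\varepsilon\|\lesssim|z_1|$, and that $\lambda=\lambda(z)$ is large. Then $\|\varepsilon\|^3\lesssim|z_1|\lambda^{-2m}\lesssim|z_l|\lambda^{-m}$ for every $l\ge1$. Therefore
\[
 \eta_l=-2\pi y_l\big(1+O(\lambda^{-m})\big)\qquad(l\ge1).
\]
In particular, $y$ is a non-zero lattice vector whose last $m-1$ coordinates are small. So $|y_0|\gtrsim1$, and hence $y_0\asymp t\asymp\eta_0$. The ratios $Z_l/Z_{m/2}$ are bounded and invariant under scaling, so $\beta_j(\eta)=\beta_j(y)+O(\lambda^{-m})$. Using $|\beta(z)|\gtrsim1/\lambda$, we obtain
\begin{equation}\label{eq:transfer}
 T(y),\,T(\eta)\lesssim1,\qquad\lambda(y)\asymp\lambda(\eta),\qquad a(\eta)=a(y)+O(\lambda^{2-m}).
\end{equation}

For part 1, take $y$ from Lemma~\ref{lem:complete}, let $v=\Phi^{-1}(y)$, and set $t=n=\sum_rv_r$. Then $\sum_r\varepsilon_r=0$. The common kernel of $\Phi_1,\ldots,\Phi_{m-1}$ is the line through $\theta$, which meets this hyperplane only at zero. Thus $\|\varepsilon\|\lesssim\max_{l\ge1}|y_l|\lesssim|y_1|$, and $n=ey_0+o(1)\to\infty$. The preceding paragraph applies with $z=y$. The sum of the terms $1-\cos2\pi\theta_rt$ is $O(\|\varepsilon\|^2)$, so $G_0$ is eventually at most an integer $H$ independent of $a^*$. The other assertions follow from those of Lemma~\ref{lem:complete}.

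For part 2, let $v$ be an integer vector nearest to $t\theta$. Then $\sum_r(1-\cos2\pi\theta_rt)\asymp\|\varepsilon\|^2$, so $\|\varepsilon\|\lesssim|\eta_1|$. Apply \eqref{eq:transfer} with $z=\eta$, and then Lemma~\ref{lem:sound} to $y$. The total error $O(\lambda^{2-m})$ is at most $1/\lambda$ once $\lambda_0$ is large.
\end{proof}

The remaining ingredient is Matiyasevich's nine unknowns form of the solution to Hilbert's tenth problem \cite{jones}. For every recursively enumerable set $S$ of positive integers there is an integer polynomial $P$ such that $x\in S$ if and only if $P(x,z_1,\ldots,z_9)=0$ has a solution in non-negative integers.

\begin{proof}[Proof of Theorem~\ref{thm:trig}]
Take $H,M,\lambda_0$ from Lemma~\ref{lem:time}. For $a=(a_1,\ldots,a_{45})$, put
\[
 z_i=\sum_{j=4i-3}^{4i}a_j^2,\qquad
 Q(x,a)=P(x,z_1,\ldots,z_9)^2+\sum_{i=1}^9\big(z_i^M-a_{36+i}\big)^2.
\]
If $x\in S$, the four squares theorem gives a zero of $Q(x,\cdot)$ in $\Z^{45}$. Conversely, at a zero in $M^{-1}\Z^{45}$, each $z_i$ is a non-negative rational whose $M$th power has denominator at most $M<2^M$. So each $z_i$ is an integer, and $x\in S$.

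Let $h$ be the total degree of $Q$. With $a=a(\eta)$, $\lambda=\lambda(\eta)$ and a large integer $L\ge\lambda_0^2$, define
\[
 G=\frac{G_0}{4H}+\big(2M^hQ(x,a)\big)^2+\frac{L\,(1+x^2+\sum_ja_j^2)^h}{\lambda^2}.
\]
Suppose that $G$ is defined and less than $1$. Then each of its three non-negative terms is less than $1$. Lemma~\ref{lem:time} gives $a^*\in M^{-1}\Z^{45}$ within $1/\lambda$ of $a$ in every coordinate. By the mean value theorem and the bound on the third term,
\[
 |Q(x,a^*)-Q(x,a)|\le C_Q/\sqrt L,
\]
where $C_Q$ depends only on $Q$. Choose $L$ so that this is at most $M^{-h}/2$. The bound on the second term then gives $|Q(x,a^*)|<M^{-h}$. Since $Q(x,a^*)\in M^{-h}\Z$, it is zero, and $x\in S$.

Conversely, if $x\in S$, apply part 1 of Lemma~\ref{lem:time} to an integer zero of $Q(x,\cdot)$. Along the resulting sequence, $G\le1/2$ eventually.

It remains to clear denominators. The function $\eta_{m/2}^2\beta(\eta)$ is a quadratic form in $\eta$. Every denominator in $G$ divides a power of the polynomial
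\[
 W=\eta_1\cdots\eta_{m-1}\cdot\eta_{m/2}^2\,\beta(\eta).
\]
Choose an even $N$ so large that $W^N(1-G)$ is a polynomial divisible by $W$, and let
\[
 F=4\,u^{N(m+2)}\,W^N(1-G)-1.
\]
Its coefficients lie in $K$, and $F(x,0,0)=-1$. If $x\notin S$, then at every admissible $(u,t)$ either $W=0$ or $G\ge1$, so $F\le-1$. If $x\in S$, then along the sequence above $|W|\ge n^{-(m+2)}$ and eventually $G\le1/2$, so $F\ge1$.
\end{proof}

\subsection{A Turing-complete discrete network}

The last step converts linear maps into stochastic ones, by a device that goes back to Turakainen \cite{turakainen}. For $\xi\in[-1,1]^J$, let $D(\xi)$ be the distribution on $\{1,\ldots,J\}\times\{-1,1\}$ that gives $(j,\epsilon)$ probability $(1+\epsilon\xi_j)/(2J)$. For a real $J\times J$ matrix $A$ and a small enough rational $\delta>0$, the numbers
\begin{equation}\label{eq:table}
 P\big((j',\epsilon')\mid(j,\epsilon)\big)=\frac{1+\epsilon\epsilon'\delta JA_{j'j}}{2J}
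\end{equation}
form a strictly positive transition table. Summing over $j$ and $\epsilon$ shows that it carries $D(\xi)$ to $D(\delta A\xi)$.

\begin{proof}[Proof of Theorem~\ref{thm:dbn}]
Let $x(\omega)$ be the integer with binary expansion $1\omega$. Let $S_i$ be the set of $x(\omega)$ for which the machine halts with answer $i$, and take $F_i$ from Theorem~\ref{thm:trig}.

Let $\xi(x,n)\in\R^J$ list all monomials in $x$, $n$, $\cos2\pi\theta_rn$ and $\sin2\pi\theta_rn$ of degree at most $\max_i\deg F_i$. Append $F_0(x,n,n)$ and $F_1(x,n,n)$ as two more coordinates, with indices $j_0$ and $j_1$. The substitutions $x\mapsto2x$, $x\mapsto2x+1$ and $n\mapsto n+1$ act affinely on the underlying variables. They therefore act on $\xi$ by matrices $A_0$, $A_1$ and $A_*$ over $K'$. The vector $\xi(x,0)$ has integer entries, and $\xi(1,0)\in[-1,1]^J$. Fix $\delta$ small enough for these three matrices and the identity.

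The inputs $U_t$ are fair bits without parents. There are two hidden variables.

The first is the state of a deterministic finite automaton, which decodes the input and records the parity of $t$. It selects $A_0$ or $A_1$ when a bit of $\omega$ has just been read, according to that bit. It selects $A_*$ at even times after the end of $\omega$ has been detected, and the identity at all other times.

The second, $R_t$, starts from $D(\xi(1,0))$ and moves by the table \eqref{eq:table} of the selected matrix. Given the input, $R_t$ has distribution $D(\delta^t\xi(x,n))$. Here $x$ encodes the part of $\omega$ read so far, and $n$ counts the uses of $A_*$.

At a time of parity $i$, the output is either $halt_i$ or $run$. It is $halt_i$ with probability $(1+\epsilon)/2$ if $R_t=(j_i,\epsilon)$, and with probability $1/2$ for all other values of $R_t$. At such a time,
\[
 P(Y_t=halt_i\mid U_1,\ldots,U_t)=\frac12+\frac{\delta^t}{2J}\,F_i(x,n,n).
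\]
While $n=0$ there is no signal. Afterwards $x=x(\omega)$, and every $n\ge1$ occurs at one time of each parity. Theorem~\ref{thm:trig} now gives the result.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:undec}]
Take $F$ for an undecidable recursively enumerable set $S$. Form $\xi$ and $A_*$ as above, with $F$ in coordinate $j$.

For part 1, use the table \eqref{eq:table} of $A_*$ and the rational initial distribution $D(\xi(x,0)/\|\xi(x,0)\|_\infty)$. The probability of $(j,1)$ exceeds $1/(2J)$ at some time if and only if $x\in S$.

For part 2, the sequence $-F(x,n,n)$ satisfies the recurrence given by the characteristic polynomial of $A_*$. All its terms are at least $1$ if $x\notin S$, and infinitely many are negative if $x\in S$.

For part 3, the function $f(\tau)=F(x,\tau,\tau/2\pi)$ is a polynomial over $K$ in $x$, $\tau$, $\cos\theta_r\tau$ and $\sin\theta_r\tau$. The vector of all monomials up to its degree, with $f$ appended, solves a fixed system $\xi'=A\xi$ over $K$ and is integral at $\tau=0$. We have $f(0)=-1$. If $x\notin S$, then $f\le-1$ on $[0,\infty)$. If $x\in S$, then $f$ takes a positive value there, and so has a zero.
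\end{proof}

\section{Discussion}

Under the threshold criterion, continuous variables are not needed for Turing-completeness. They do provide speed and a permanent halting signal, as in the construction of \cite{brule}. By Proposition~\ref{prop:limits}, discrete networks cannot be universal with either property. The signals constructed here are also exponentially small in $t$. The result is therefore a limit on exact reasoning about the unbounded future of a finite model, and does not offer a practical way to compute.

Undecidability for probabilistic automata is classical when one quantifies over input words \cite{paz}. Corollary~\ref{cor:undec} involves only the powers of one matrix. The closest earlier results in that setting are the hardness theorems of Ouaknine and Worrell \cite{ow} and of Chonev, Ouaknine and Worrell \cite{cow}. They multiply trigonometric terms by powers of the time variable in order to detect good rational approximations, and deduce that a decision procedure would compute certain Diophantine approximation constants. The test $G_0$ uses the same idea. The additional ingredient is a vector of frequencies whose good approximations can be classified and which carry many independent integers. Neumann \cite{neumann} studies recurrences with arbitrary real data given by approximations. There the obstruction to a total algorithm is discontinuity, whereas the inputs here are exact and finite.

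Theorem~\ref{thm:trig} is also related to Richardson's undecidability theorem for elementary expressions \cite{richardson}. In the form proved by Laczkovich \cite{laczkovich}, it applies to integer polynomials in $t$, $\sin t^n$ and $\sin(t\sin t^n)$. Adamczewski and Konieczny \cite{ak} encode Diophantine equations in one variable with nested integer parts. Both rely on composition to extract several unknowns from one. In Theorem~\ref{thm:trig} every sine and cosine has an argument linear in $t$, which is what allows a linear system to generate the function. The price is the use of transcendental constants.

Whether rational tables suffice remains open. A positive answer would make the Positivity problem undecidable over $\Q$. The present method does not reach that case, since it depends on the explicit bases of Lemma~\ref{lem:basis}, and it supplies no such bases for the angles of algebraic numbers. It does show that any decision procedure for the rational problem must use a property of its coefficients that fails in the field $K'$.

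\end{document}
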